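# The Power and Limits of Public Feature Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noisy gradient descent can gain from public features in regression under label differential privacy. Our results cover every *noisy gradient method*: the conditioner, architecture, clipping rule and optimizer may change at each step, minibatches may be subsampled, and computation is unlimited.

We first show that, for every feature matrix and every model class closed under rescaling of its output, the privacy budget these methods need is governed by one factorization norm. A single conditioner, computed without labels, attains that budget up to a factor depending only on the accuracy and the entropy of the class.

We then determine the exact rate for a family of neural networks. On every fixed-precision feature matrix with $n$ distinct rows, there is a class of at most $e^D$ small ReLU networks on which the best noisy gradient method has squared error $\Theta(\min\{1,D\log(1/\delta)/(\epsilon^2n)\})$. Randomized response achieves $O(D/(\epsilon^2n))$, and the exponential mechanism achieves $O(D/(\epsilon n))$. On this class, no use of the public features lets DPSGD match randomized response.

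## 1 Introduction

In many prediction tasks the features are public and only the labels need protection. Two approaches dominate this setting, known as label differential privacy (label DP). One randomizes each label and trains on the result (Ghazi et al., 2021; 2023). The other adds noise to sums of clipped gradients, as in DPSGD (Abadi et al., 2016). Label randomization typically needs a sample size proportional to $1/\epsilon^2$. For linear models DPSGD needs only $1/\epsilon$, which is a large advantage at high privacy.

Jiang, Krichene and Mayoraz (2026) strengthen the second approach. Their algorithm, Cond-DP, multiplies the input layer by a conditioning matrix computed from the public features. For linear regression they prove a better bound than that of DPSGD when the feature spectrum decays. For networks they give experiments, and a heuristic, Switch-Cond-DP, that drops the conditioner partway through training.

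Their work leaves three points open: which conditioner is best, whether changing it in response to the labels can do much better, and whether the advantage over label randomization extends to nonlinear models. We ask:

> *What is the best that any conditioning of noisy gradient descent can achieve, and when does it beat randomized response?*

The usual lower bounds for gradient methods go through statistical queries, and they do not answer this question. A method that knows the features can give each example its own gradient coordinate. It can therefore learn classes, such as parities, that are hard for statistical queries. It also reuses the same labels in every round and mixes them through secret minibatches. We develop an information bound that handles all three effects.

Our contributions are the following.

1. We prove a lower bound for all noisy gradient methods, including those with Poisson subsampling. It does not depend on the number of steps or parameters (Theorem 4.1).
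2. We show that the bound of Jiang et al., minimized over all embeddings of the public features, is also a barrier for every adaptive method (Theorem 4.3).
3. We show that the barrier already appears for sparse linear regression and for a single nonlinear neuron (Corollaries 4.4 and 4.5).
4. For a class of networks on an arbitrary feature matrix with distinct rows, we determine the risk of the best noisy gradient method up to a constant. Randomized response is better by a factor $\log(1/\delta)$, and the exponential mechanism by a factor $\log(1/\delta)/\epsilon$ (Theorem 4.6).

## 2 Related Work

**Label Differential Privacy.** The notion goes back to Chaudhuri and Hsu (2011). Minimax rates have been studied for convex optimization in the central and local models (Ghazi et al., 2024; Chua et al., 2026) and for nonparametric problems (Zhao et al., 2025). Those lower bounds concern all algorithms in a trust model. We know of no earlier result that separates noisy gradient methods from general label-DP algorithms.

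**Conditioning and Factorization.** Song et al. (2021), Krichene et al. (2023) and Jiang et al. (2026) exploit the geometry of the features. Sun et al. (2023) show that DPSGD can suffer without feature preprocessing. Our lower bounds hold after any preprocessing.

Our upper bound in Theorem 4.3 is a standard factorization mechanism (Nikolov et al., 2013). Edmonds et al. (2020) showed that an approximate factorization norm characterizes *non-interactive local* protocols, and our duality step is modeled on theirs. The new part is the lower bound against adaptive central methods.

**Lower Bounds for Restricted Algorithms.** Nearly orthogonal targets are hard for statistical queries (Blum et al., 1994) and for noisy descent on population or fresh-sample gradients (Abbe and Sandon, 2020). Related bounds hold for local protocols (Duchi and Rogers, 2019) and for pan-private and shuffle protocols (Cheu and Ullman, 2021). These works do not treat repeated noisy sums over a sample whose features the algorithm knows. Arias-Castro et al. (2013) bound adaptive Gaussian measurements of sparse vectors, which is close in spirit to the full-batch case of Corollary 4.4.

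**Proof Ideas from Elsewhere.** We use interpolation along the heat flow (Bakry et al., 2014; see Chourasia et al., 2021, for a related use in privacy). We also use the potential argument for the Widrow–Hoff rule (Cesa-Bianchi et al., 1996). The hard labels in Corollary 4.5 follow Diakonikolas et al. (2021).

## 3 Preliminaries

**Problem Formulation.** The matrix $X\in\mathbb R^{n\times d}$, with rows $x_i$, is public. The labels $y\in[-1,1]^n$ are private. We identify a model class with the compact set $F\subseteq[-1,1]^n$ of its prediction vectors on $X$. An algorithm outputs predictions $\hat y\in\mathbb R^n$, not necessarily in $F$. Its excess risk is
$$\tfrac1n\,\mathbb E\|\hat y-y\|^2-\min_{f\in F}\tfrac1n\|f-y\|^2 .$$

**Label DP.** An algorithm $M$ is $(\epsilon,\delta)$-label DP if $\Pr[M(y)\in S]\le e^\epsilon\Pr[M(y')\in S]+\delta$ for all events $S$ and all $y,y'$ that differ in one entry. On a finite class, the exponential mechanism is $(\epsilon,0)$-label DP and has excess risk $O(\log(2|F|)/(\epsilon n))$ (McSherry and Talwar, 2007).

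**Noisy Gradient Methods.**

**Definition 3.1.** A *noisy gradient method* runs for a finite number $T$ of rounds. In round $t$ it chooses a sampling rate $q_t\in(0,1]$, a noise level $\sigma_t>0$, and maps $g_{t,1},\dots,g_{t,n}$ from $[-1,1]$ to the unit ball of some $\mathbb R^{p_t}$. These choices may depend on $X$, its own coins and all earlier rounds. It receives
$$Z_t=\sum_{i=1}^n b_{t,i}\,g_{t,i}(y_i)+\sigma_t\xi_t ,$$
where $b_{t,i}\sim\mathrm{Bernoulli}(q_t)$ and $\xi_t\sim\mathcal N(0,I)$ are fresh, independent and hidden. Its output is any function of $X$, its coins and $Z_1,\dots,Z_T$.

The method has *budget* $\mu$ if, on every transcript, for every example $i$ and label value $a$,
$$\sum_t q_t^2\,(e^{1/\sigma_t^2}-1)\,\|g_{t,i}(a)\|^2\le\mu^2. \tag{1}$$

For DPSGD, $g_{t,i}(a)$ is the clipped gradient that example $i$ would have with label $a$. Then (1) holds with the usual Gaussian-DP parameter $\mu=q\sqrt{T(e^{1/\sigma^2}-1)}$ of Bu et al. (2020). The definition includes Cond-DP with any conditioner, Switch-Cond-DP, noisy Adam, gradient projection, and training on disjoint public batches.

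A method is *calibrated to* $(\epsilon,\delta)$ if its schedule $(q_t,\sigma_t)$ is fixed in advance, each $\sigma_t\ge1/2$, and $(Z_1,\dots,Z_T)$ is $(\epsilon,\delta)$-label DP for every choice of the maps. This last property is what the standard accountants certify, including the numerically exact ones.

**Lemma 3.2.** If $\epsilon\le1$ and $\delta\le c\epsilon^2$, a method calibrated to $(\epsilon,\delta)$ has budget at most $C\epsilon/\sqrt{\log(1/\delta)}$.

The proof is in Appendix A.

**Notation.** We write $c,C$ for positive absolute constants that may change between statements. The norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the semidefinite order. We assume $n\ge2$.

## 4 What Conditioning Can Achieve

### 4.1 Lower and Upper Bounds for General Models

We begin with the basic lower bound (proof in Appendix B).

**Theorem 4.1 (Spectral lower bound).** Let $y$ be random in $\{\pm1\}^n$, with $\mathbb Ey=0$ and $\mathbb E\,yy^\top\preceq\mathrm{diag}(w)$. Every noisy gradient method with budget $\mu$ satisfies
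$$\tfrac1n\,\mathbb E\|\hat y-y\|^2\ \ge\ 1-C\mu^2\sum_i w_i .$$

Only second moments appear here. The vector $y$ may take just $2n$ values, so that the exponential mechanism identifies it once $\epsilon\gg(\log n)/n$. If its coordinates are uncorrelated, gradient methods still need $\mu\gtrsim1/\sqrt n$.

**Definition 4.2.** The *conditioning cost* $\kappa_\alpha(F)$ is the least $r$ with the following property. There are vectors $\phi_1,\dots,\phi_n$ of norm at most $1$ such that every $f\in F$ has a vector $\theta_f$ with
$$\|\theta_f\|\le r\qquad\text{and}\qquad\tfrac1n\sum_i|f_i-\langle\theta_f,\phi_i\rangle|\le\alpha .$$

One may take $\phi_i\in\mathbb R^n$, so the minimum exists by compactness. Two choices of the $\phi_i$ explain the definition.

- For a linear model and a conditioning matrix $\mathbf C$, take $\phi_i\propto\mathbf Cx_i$. This gives $r=\max_i\|\mathbf Cx_i\|\cdot\sup_\theta\|\mathbf C^{-\top}\theta\|$. It is the product that Jiang et al. suggest minimizing, for label DP with zero initialization.
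- Taking $\phi_i=e_i$ adds independent noise to each label. It shows that $\kappa_\alpha\le\sqrt n$ always.

Let $H_\alpha=\log(2N_\alpha)$, where $N_\alpha$ is the size of the smallest $\alpha$-net of $F$, with points in $F$, in the norm $\frac1n\|\cdot\|_1$. Let $R_{\rm sq}(\mu)$ be the smallest worst-case excess risk of a noisy gradient method with budget $\mu$. Let $R_{\rm abs}(\mu)$ be the same quantity for the absolute loss and labels in $\{\pm1\}$.

**Theorem 4.3 (One conditioner suffices).** Suppose $tF\subseteq F$ for all $|t|\le1$. For all $\alpha,\mu\in(0,1]$,
$$\alpha-\frac{C\mu n}{\kappa_\alpha}\ \le\ R_{\rm abs}(\mu)\ \le\ 3\alpha+\frac{4\kappa_\alpha\sqrt{H_\alpha}}{\mu n},$$
$$\alpha^2-\Big(\frac{C\mu n}{\kappa_\alpha}\Big)^2\ \le\ R_{\rm sq}(\mu)\ \le\ 8\alpha+\frac{8\kappa_\alpha\sqrt{H_\alpha}}{\mu n}.$$
The upper bounds are attained in one round, with a conditioner that does not depend on the labels.

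The proof is in Appendix C.

**Comparison.** Suppose some adaptive method with budget $\mu$ has excess absolute loss at most $\alpha/2$. Then $\kappa_\alpha=O(\mu n/\alpha)$. Hence one fixed conditioner achieves $4\alpha$ with budget $O(\mu\sqrt{H_\alpha}/\alpha^2)$, provided this is at most $1$.

If $F$ has Gaussian complexity $G/\sqrt n$, Sudakov's inequality gives $H_\alpha=O(1+G^2/\alpha^2)$. Switching conditioners then saves at most a factor polynomial in $G$ and $1/\alpha$. For such classes, at constant accuracy, the exponential mechanism works at privacy level about $1/n$ and label randomization at about $1/\sqrt n$. The threshold for gradient methods is about $\kappa_\alpha/n$.

### 4.2 Private Linear Regression

Let $F$ consist of all linear predictors with values in $[-1,1]$, and assume $X$ has rank $d$. Kiefer and Wolfowitz (1960) give a probability vector $p$ such that $S=\sum_ip_ix_ix_i^\top$ satisfies $\max_i x_i^\top S^{-1}x_i=d$. The weighted whitening $\phi_i=S^{-1/2}x_i/\sqrt d$ shows that $\kappa_0\le\sqrt d$.

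Since $H_{1/n}=O(d\log n)$, Theorem 4.3 gives excess risk $O(d\sqrt{\log n}/(\mu n))$. This recovers the familiar picture in which conditioning matches the exponential mechanism up to logarithms. Sparsity changes the picture, although the problem stays computationally easy.

**Corollary 4.4 (Sparse regression).** Let $X$ be block diagonal with $s$ blocks, each an $(n/s)\times(d/s)$ sign matrix with orthogonal columns. Let $y=X\theta$, where $\theta$ has one nonzero entry in each block, equal to $\pm1$. Every noisy gradient method with budget $\mu$ has risk at least $1-C\mu^2n^2/(sd)$ for some such $\theta$. A polynomial-time $(\epsilon,0)$-label DP algorithm has risk $O(s\log(2d)/(\epsilon n))$.

### 4.3 More Complex Models

We now place a nonlinear head on top of the linear input layer. One neuron is enough to force a sample size of order $1/\mu^2$, up to a logarithm.

**Corollary 4.5 (One neuron).** Fix $a\ge1$ and a nonconstant Lipschitz function $h:\mathbb R\to[-1,1]$. Let $d\le n\le d^a$, let the $x_i$ be independent $\mathcal N(0,I_d)$, and let $F$ consist of the models $t\,h(\langle\theta,x\rangle)$ with $|t|\le1$ and $\|\theta\|\le1$. There is $\gamma=\gamma(h,a)>0$ such that, with probability tending to $1$ as $d\to\infty$:

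1. every noisy gradient method with $\mu^2n\log n\le\gamma$ has worst-case excess risk at least $\gamma$;
2. for $\epsilon\le1$, the exponential mechanism on a net has excess risk $O_h(d\log n/(\epsilon n))$.

Both corollaries are proved in Appendix D. They use features with a flat spectrum, so one might hope that structured features restore the benefit of conditioning. Our main theorem rules this out for deeper heads (proof in Appendix E).

**Theorem 4.6 (Networks on any feature matrix).** Let $X$ have $n$ distinct rows with integer entries in $[0,2^b)$. Put $L=b+\lceil\log_2(dn^2)\rceil$, and let $C\log n\le D\le n$. There is a class $F\subseteq\{\pm1\}^n$ of at most $e^D$ models, each a linear input layer of width one followed by a feed-forward ReLU network with $O(DL^2)$ weights, with the following property. For all $\mu\le c$, $\epsilon\le1$ and $\delta\le c\epsilon^2$, the worst-case risk over $y\in F$ is:

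| Method | Risk |
|---|---|
| Best noisy gradient method with budget $\mu$ | $\Theta\big(\min\{1,\ D/(\mu^2n)\}\big)$ |
| Best noisy gradient method calibrated to $(\epsilon,\delta)$ | $\Theta\big(\min\{1,\ D\log(1/\delta)/(\epsilon^2n)\}\big)$ |
| Randomized response and least squares, with $\delta=0$ | $O\big(D/(\epsilon^2n)\big)$ |
| Exponential mechanism, with $\delta=0$ | $O\big(D/(\epsilon n)\big)$ |

**Discussion.** Any fixed-precision features meet the integrality assumption after an affine rescaling. The lower bounds pass to every class containing $F$, and the learner may train a different and much larger architecture.

The first row is attained by adding independent Gaussian noise to each label. So on this class, conditioning, switching, subsampling and aggregation by a trusted curator together gain only a constant factor.

The obstacle is the restriction to sums over examples. Gaussian noise applied to general low-sensitivity queries can nearly match the exponential mechanism (Leeman and Manurangsi, 2025).

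## 5 Conclusion

The benefit that noisy gradient methods draw from public features is measured by the conditioning cost of the model class. When that cost is small, a single label-independent conditioner realizes the benefit, up to accuracy and entropy factors. For networks the benefit can vanish on every feature matrix with distinct rows.

The results have three limitations. First, the two sides of Theorem 4.3 differ by $\sqrt{H_\alpha}$ and by powers of $\alpha$, and we do not determine in general when adaptivity saves these factors. Second, the lower bounds are for worst-case labels and have unoptimized constants, so they do not contradict the gains that Jiang et al. observe on real data. Third, our model charges for every noisy sum, so it does not cover analyses that gain privacy by hiding intermediate iterates.

## Appendix A. Privacy Analysis

**Proof of Lemma 3.2.** Let $\nu^2=\sum_tq_t^2/\sigma_t^2$. Since $e^x-1\le14x$ on $[0,4]$, the budget is at most $\sqrt{14}\,\nu$. It remains to bound $\nu$.

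Use scalar maps with $g_{t,1}(1)=1$, $g_{t,1}(-1)=0$ and $g_{t,i}=0$ for $i>1$. Put $\nu'=\min\{\nu,1\}$. Compute $(\nu'/\nu^2)\sum_tq_tZ_t/\sigma_t^2$ and add independent $\mathcal N(0,1-\nu'^2/\nu^2)$ noise.

If $y_1=-1$, the result is $\mathcal N(0,1)$. If $y_1=1$, it is $\mathcal N(V,1)$ with the random mean $V=(\nu'/\nu^2)\sum_tq_tb_{t,1}/\sigma_t^2$. We have $\mathbb EV=\nu'$. Since $q_t/\sigma_t^2\le2q_t/\sigma_t\le2\nu$, we also have $\operatorname{Var}V\le2\nu'^2/\nu\le2\nu'$.

By Jensen's inequality, the likelihood ratio at a point $z$ is
$$\mathbb E\,e^{Vz-V^2/2}\ge\exp(\nu'z-\nu'^2/2-\nu').$$
This is at least $e^{2\epsilon}$ for $z\ge z_0:=2\epsilon/\nu'+2$. The standard Gaussian tail at $z_0\ge2$ is at least $e^{-z_0^2}$. Privacy therefore forces $\delta\ge(e^{2\epsilon}-e^\epsilon)e^{-z_0^2}\ge\epsilon e^{-z_0^2}$.

Since $\delta\le\epsilon^2$, we get $z_0^2\ge\frac12\log(1/\delta)$. For small $c$ this gives $\nu'\le4\epsilon/\sqrt{\log(1/\delta)}<1$, and so $\nu=\nu'$. ∎

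The next lemma is a form of group privacy in which changes to different labels are allowed to cancel.

**Lemma A.1 (One round).** Fix a round with parameters $q,\sigma$ and maps $g_i$. Let $M_y$ be the law of its output, and put $\rho=q^2(e^{1/\sigma^2}-1)$. There is a matrix $Q\succeq0$ with $Q_{ii}\le e\rho\,(\|g_i(1)\|^2+\|g_i(-1)\|^2)$ such that
$$\mathrm{KL}(M_y\,\|\,M_{y'})\le(y-y')^\top Q\,(y-y')\qquad\text{for all }y,y'\in\{\pm1\}^n .$$

*Proof.* Abbreviate $g_i=g_i(y_i)$ and $g_i'=g_i(y_i')$. We construct a map $\psi$ from the unit ball to a Hilbert space, not depending on $y$ or $y'$, such that $\|\psi(g)\|^2\le e\rho\|g\|^2$ and
$$\mathrm{KL}(M_y\|M_{y'})\le\Big\|\sum_i\big(\psi(g_i)-\psi(g_i')\big)\Big\|^2+\sum_i\|\psi(g_i)-\psi(g_i')\|^2. \tag{2}$$
This suffices. Put $a_i=\frac12\big(\psi(g_i(1))-\psi(g_i(-1))\big)$, so that $\psi(g_i)-\psi(g_i')=(y_i-y_i')a_i$. Then take $Q$ to be the Gram matrix of the $a_i$ plus its diagonal.

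*Case $q>1/2$.* Conditioning on the minibatch and using convexity of KL,
$$\mathrm{KL}(M_y\|M_{y'})\le\frac{q^2\|\sum_i(g_i-g_i')\|^2+q(1-q)\sum_i\|g_i-g_i'\|^2}{2\sigma^2}.$$
So $\psi(g)=qg/(\sqrt2\sigma)$ works.

*Case $q\le1/2$.* We change the labels gradually while adding noise. Put
$$x=1/\sigma^2,\qquad s_0=\frac1{1+x},\qquad\Delta=\sigma^2-s_0=\frac1{x(1+x)} .$$
For $\lambda\in[0,1]$ let $s=s_0+\lambda\Delta$. Let $V=\sum_ib_iG_i$, where independently $G_i=g_i$ with probability $\lambda$ and $G_i=g_i'$ otherwise. Let $p_\lambda$ be the density of $V+\sqrt s\,\xi$, and let $r_\lambda$ be the density of $\sum_ib_ig_i'+\sqrt s\,\xi$. Then $p_0=r_0$, $p_1=M_y$ and $r_1=M_{y'}$.

Both densities are finite Gaussian mixtures with a common covariance. Thus $\ell=\log(p_\lambda/r_\lambda)$ has bounded gradient, and we may differentiate under the integral and integrate by parts. Let $J=\int p_\lambda\|\nabla\ell\|^2$. The derivative of $\mathrm{KL}(p_\lambda\|r_\lambda)$ in $\lambda$ has two parts.

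The change in $s$ contributes
$$\frac\Delta2\int\Big(\ell\,\nabla^2p_\lambda-\frac{p_\lambda}{r_\lambda}\nabla^2r_\lambda\Big)=-\frac\Delta2J,$$
where $\nabla^2$ is the Laplacian. The change in the mixture weights contributes
$$\frac q{1-q}\,\mathbb E\sum_i(1-b_i)\big[\ell(V+g_i+\sqrt s\xi)-\ell(V+g_i'+\sqrt s\xi)\big]. \tag{3}$$
Here we used that $V$, conditioned on $b_i=0$, is distributed as the sum of the other terms.

Define the vector-valued function of $\xi$
$$\Phi_s(g)=g\int_0^1\exp\Big(\frac{u\langle g,\xi\rangle}{\sqrt s}-\frac{u^2\|g\|^2}{2s}\Big)du ,$$
viewed as an element of Gaussian $L^2$. The fundamental theorem of calculus and a Gaussian change of variables give
$$\mathbb E_\xi\big[\ell(V+g+\sqrt s\xi)-\ell(V+\sqrt s\xi)\big]=\mathbb E_\xi\langle\nabla\ell(V+\sqrt s\xi),\Phi_s(g)\rangle .$$
Let $\Gamma_i=\Phi_s(g_i)-\Phi_s(g_i')$. By Cauchy–Schwarz, (3) is at most
$$\frac{q\sqrt J}{1-q}\Big((1-q)^2\Big\|\sum_i\Gamma_i\Big\|^2+q(1-q)\sum_i\|\Gamma_i\|^2\Big)^{1/2}.$$
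Use $q\le1-q$ and maximize the sum of the two parts over $J$. This gives
$$\frac d{d\lambda}\mathrm{KL}(p_\lambda\|r_\lambda)\le\frac{q^2}{2\Delta}\Big(\Big\|\sum_i\Gamma_i\Big\|^2+\sum_i\|\Gamma_i\|^2\Big).$$

A direct computation shows that
$$\langle\Phi_s(g),\Phi_s(g')\rangle=\sum_{j\ge0}\frac{\langle g,g'\rangle^{j+1}}{s^j\,j!\,(j+1)^2}.$$
Each power of $\langle g,g'\rangle$ is a positive semidefinite kernel. So replacing $s$ by $s_0$ can only increase the norms above. Integrating over $\lambda$ proves (2) with $\psi=q\Phi_{s_0}/\sqrt{2\Delta}$.

Finally, $j!(j+1)^2\ge(j+2)!/2$, so $\|\Phi_{s_0}(g)\|^2\le2s_0^2e^{1/s_0}\|g\|^2$ for $\|g\|\le1$. Therefore
$$\|\psi(g)\|^2\le eq^2\frac{xe^x}{1+x}\|g\|^2\le eq^2(e^x-1)\|g\|^2. \qquad∎$$

## Appendix B. Information Bounds for Adaptive Methods

We use two standard inequalities. For probability measures $P,R$, a bounded variable $U$ and an event $E$,
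$$\mathbb E_PU\le\mathrm{KL}(P\|R)+\log\mathbb E_Re^U,\qquad P(E)\le\frac{\mathrm{KL}(P\|R)+\log2}{\log(1/R(E))}. \tag{4}$$

The plan is to run an auxiliary estimate $m$ of the labels alongside the method. Each round reveals only about as much as $m$ fails to predict, and each such failure moves $m$ toward $y$.

**The extended experiment.** Fix a method with budget $\mu$ and weights $w_i>0$. Put
$$W=\mathrm{diag}(w),\qquad B=\mu^2\sum_iw_i,\qquad\langle a,a'\rangle_w=a^\top W^{-1}a',\qquad v=450 .$$
Let $Q_t$ be the matrix of Lemma A.1 for round $t$, which is determined before the round begins. By (1), $\sum_t\operatorname{tr}(WQ_t)\le6B$ on every transcript.

Let round $t$ occupy the time interval $(t-1,t]$, and write $A=Q_t^{1/2}$ on that interval. The method's coins are drawn at time $0$, and $Z_t$ appears at time $t$. Add a continuous process $Y_u\in\mathbb R^n$, which the method does not see, and define
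$$m_0=0,\qquad dm_u=vWA\,(dY_u-Am_u\,du).$$
We consider two laws, in each of which $\beta$ is a standard Brownian motion.

- Under $P_y$, for $y\in\{\pm1\}^n$, we have $dY=Ay\,du+d\beta$ and $Z_t\sim M_{t,y}$. The method sees exactly its real transcript.
- Under $R$, we have $dY=Am\,du+d\beta$ and $Z_t\sim M_{t,y'_t}$. Here $y'_t\in\{\pm1\}^n$ minimizes $\|A(y'-\bar m_t)\|$, where $\bar m_t=\int_{t-1}^tm_u\,du$.

The law $R$ does not depend on $y$. Under $R$, the process $m$ is a continuous martingale with
$$\mathbb E_R\|m_T\|_w^2\le6v^2B. \tag{5}$$
Define the progress of a vector $z$ toward $y$ by
$$\Lambda_y(z)=\tfrac12\big(\|y\|_w^2-\|y-z\|_w^2\big)=\langle y,z\rangle_w-\tfrac12\|z\|_w^2 .$$

**Lemma B.1 (Information requires progress).** Fix $y$ and a stopping time $\tau\le T$, which may depend on $y$. Let $P_y^\tau$ and $R^\tau$ be the laws of the extended experiment up to time $\tau$. For an absolute constant $C_0$,
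$$\mathrm{KL}(P_y^\tau\|R^\tau)\le\tfrac1{100}\,\mathbb E_{P_y}\Lambda_y(m_\tau)+C_0B .$$

*Proof.* Let $I=\mathbb E_{P_y}\int_0^\tau\|A(y-m_u)\|^2du$. By Girsanov's theorem, the process $Y$ contributes $I/2$ to the divergence.

The output $Z_t$ contributes only on the event $\{\tau\ge t\}$, which is determined before $Z_t$ is drawn. By Lemma A.1, the choice of $y_t'$ and Jensen's inequality, its conditional divergence is at most
$$\|A(y-y_t')\|^2\le4\|A(y-\bar m_t)\|^2\le4\int_{t-1}^t\|A(y-m_u)\|^2du .$$
The chain rule gives $\mathrm{KL}(P_y^\tau\|R^\tau)\le\frac92I$.

Under $P_y$, Itô's formula gives
$$d\Lambda_y(m)=\Big(v\|A(y-m)\|^2-\tfrac{v^2}2\operatorname{tr}(WA^2)\Big)du+v\langle A(y-m),d\beta\rangle .$$
The last term is a martingale, because $m$ solves a linear equation with bounded coefficients. Optional stopping yields $I\le\mathbb E_{P_y}\Lambda_y(m_\tau)/v+3vB$. Substituting $v=450$ finishes the proof. ∎

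**Proof of Theorem 4.1.** Let $\tau$ be the first time that $|\langle y,m_u\rangle_w|=1$, or $T$ if there is none. Put $U=\langle y,m_\tau\rangle_w$. Then $|U|\le1$ and $\Lambda_y(m_\tau)\le U$.

Let $\mathbf P$ be the joint law of $y$ and the experiment run under $P_y$. Let $\mathbf R$ be the law in which the experiment is run under $R$, independently of $y$. Let $K=\mathbb E_y\mathrm{KL}(P_y^\tau\|R^\tau)$ be the divergence between their stopped versions. It is finite by Lemma B.1.

Under $\mathbf R$, optional stopping gives $\mathbb EU=0$. By independence, the hypothesis on $y$, and (5),
$$\mathbf R(\tau<T)\le\mathbb E_{\mathbf R}U^2\le\mathbb E_{\mathbf R}\langle y,m_T\rangle_w^2\le\mathbb E_R\|m_T\|_w^2\le6v^2B .$$
Since $e^u\le1+u+u^2$ on $[-1,1]$, inequality (4) gives $\mathbb E_{\mathbf P}U\le K+6v^2B$. Lemma B.1 gives $K\le\mathbb E_{\mathbf P}U/100+C_0B$. Together these imply $K\le CB$.

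Now let
$$G=1-\tfrac1n\|\hat y-y\|^2=\tfrac1n\big(2\langle y,\hat y\rangle-\|\hat y\|^2\big)\le1 .$$
Under $\mathbf R$, given $\hat y$, the variable $\langle y,\hat y\rangle/n$ is centered and bounded in absolute value by $\|\hat y\|/\sqrt n$. Hoeffding's lemma gives $\mathbb E_{\mathbf R}e^{G/2}\le1$.

Let $G'=G$ if $\tau=T$, and $G'=1$ otherwise. Then $G\le G'$, and $G'$ is a function of $y$ and the stopped experiment. Clipping $\hat y$ to $[-1,1]^n$ only increases $G$, so we may assume that $G'$ is bounded. By (4),
$$\tfrac12\mathbb E_{\mathbf P}G\le K+\log\big(1+\sqrt e\,\mathbf R(\tau<T)\big)\le CB. \qquad∎$$

**Remark B.2.** If some labels are fixed constants, a method can simulate their contributions with its own coins. It is then a noisy gradient method on the remaining examples, with the same budget.

## Appendix C. Optimality of a Fixed Conditioner

**Proof of Theorem 4.3.**

*Upper bounds.* Take $\phi_i$ and $\theta_f$ from Definition 4.2. Release $Z=\sum_iy_i\phi_i+\sigma\xi$, with $q=1$ and $\sigma^2=1/\log(1+\mu^2)\le2/\mu^2$. This has budget $\mu$. For every $f\in F$,
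$$|\langle\theta_f,Z\rangle-\langle f,y\rangle|\le\alpha n+\sigma|\langle\theta_f,\xi\rangle| .$$
The expected maximum of this error over a smallest $\alpha$-net is at most $\eta:=\alpha n+2\kappa_\alpha\sqrt{H_\alpha}/\mu$.

For the absolute loss with binary labels, $\|f-y\|_1=n-\langle f,y\rangle$. Maximizing $\langle\theta_f,Z\rangle$ over the net gives excess risk at most $\alpha+2\eta/n$.

For the squared loss, minimize $\|f\|^2-2\langle\theta_f,Z\rangle$ over the net. The loss is $4$-Lipschitz, so the excess risk is at most $4\alpha+4\eta/n$.

*Lower bounds.* There is nothing to prove if $\kappa_\alpha=0$. Otherwise fix $0<r<\kappa_\alpha$, and define the compact sets
$$\mathcal Q=\{Q\succeq0:Q_{ii}\le1\text{ for all }i\},\qquad\mathcal Z=\{z\in[-1,1]^n:\max_{f\in F}\langle z,f\rangle\ge\alpha n\}.$$

Let $Q\in\mathcal Q$. The columns of $Q^{1/2}$ have norm at most $1$. Since $r<\kappa_\alpha$, some $f\in F$ lies outside the compact convex set $\{Q^{1/2}\theta+u:\|\theta\|\le r,\ \|u\|_1\le\alpha n\}$. Separation gives $z$ with $\|z\|_\infty=1$ and
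$$n\ge\langle z,f\rangle>r\sqrt{z^\top Qz}+\alpha n .$$
So for every $Q\in\mathcal Q$ there is $z\in\mathcal Z$ with $z^\top Qz\le n^2/r^2$.

By the minimax theorem, there is a finitely supported random $z\in\mathcal Z$ such that $\Sigma=\mathbb Ezz^\top$ satisfies $\max_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma)\le n^2/r^2$. This semidefinite program is strictly feasible. Duality therefore gives $w'\ge0$ with $\Sigma\preceq\mathrm{diag}(w')$ and $\sum_iw_i'\le n^2/r^2$.

Multiply $z$ by a uniform sign, which keeps it in $\mathcal Z$. Given $z$, draw independent labels $y_i\in\{\pm1\}$ with means $z_i$. Then $\mathbb Ey=0$ and $\mathbb Eyy^\top\preceq\mathrm{diag}(w')+I$. The right side has trace at most $2n^2/r^2$, because $r\le\sqrt n$. By Theorem 4.1, every method with budget $\mu$ satisfies
$$\tfrac1n\mathbb E\|\hat y-y\|^2\ge1-(C\mu n/r)^2. \tag{6}$$

For each $z$ choose $f_z\in F$ with $\langle z,f_z\rangle\ge\alpha n$. The model $\alpha f_z\in F$ has expected squared loss at most $1-2\alpha^2+\alpha^2=1-\alpha^2$. Together with (6), this gives the bound for the squared loss.

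For the absolute loss we may assume $\hat y\in[-1,1]^n$. Its expected loss is $1-t$, where $t=\mathbb E\langle\hat y,y\rangle/n$. The output $t\hat y$ has expected squared loss at most $1-t^2$, so (6) gives $t\le C\mu n/r$. The model $f_z$ has expected absolute loss at most $1-\alpha$.

Letting $r\uparrow\kappa_\alpha$ completes the proof. ∎

## Appendix D. Sparse Regression and a Single Neuron

**Proof of Corollary 4.4.** In each block, independently, let the labels be a uniform column of that block times a uniform sign. Within a block, $\mathbb Eyy^\top\preceq(s/d)(n/s)I=(n/d)I$. So the weights of one block sum to $n^2/(sd)$.

Condition on the other blocks, apply Theorem 4.1 with Remark B.2, and average over the blocks. This gives the lower bound.

For the upper bound, run the exponential mechanism on the $2d/s$ candidates of each block. Each label affects only one of these runs. ∎

**Proof of Corollary 4.5.** Let $k=\lceil4a\rceil$. The function $h$ is bounded, continuous and nonconstant. So its Gaussian $L^1$ distance from the polynomials of degree less than $k$ is some $2\alpha>0$. By Hahn–Banach there is $g:\mathbb R\to[-1,1]$ orthogonal to these polynomials, with $\mathbb E[gh]=2\alpha$.

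For large $d$ there are unit vectors $\theta_1,\dots,\theta_n$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value, since random unit vectors have this property. Let $G_{ij}=g(\langle\theta_j,x_i\rangle)$. The Hermite expansion of $g$ gives $|\mathbb EG_{ij}G_{il}|\le d^{-k/4}\le1/n$ for $j\ne l$. Thus the rows of $G$ are independent, have squared norm at most $n$, and have second moment matrix at most $2I$.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $n\times n$ matrices have norm at most $K$, and the mean of their sum has norm at most $M$, then for $t\ge e$ the sum has norm above $tM$ with probability at most $n(e/t)^{tM/K}$. Hence $\|G\|_{\rm op}^2\le16n\log n$ with probability tending to $1$.

By Hoeffding's inequality, with probability tending to $1$ we also have $\sum_iG_{ij}h(\langle\theta_j,x_i\rangle)\ge\alpha n$ for every $j$.

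Let $z$ be a uniform column of $G$ times a uniform sign, and round it to labels as in Appendix C. Then $\mathbb Eyy^\top\preceq(16\log n+1)I$, and some model has expected loss at most $1-\alpha^2$. Theorem 4.1 gives excess risk at least $\alpha^2-C\mu^2n\log n$. This proves the first claim.

With probability tending to $1$, all $\|x_i\|\le2\sqrt d$. Then $F$ has a $1/n$-net of log-size $O_h(d\log n)$, which proves the second claim. ∎

## Appendix E. Networks on an Arbitrary Feature Matrix

**Proof of Theorem 4.6.** Put $k=2\lfloor D/40\rfloor$. Then $20k\le n$, and $k$ is at least a large constant times $\log n$. Throughout, $w_i=1$.

**Step 1: networks with $k$-wise independent outputs.** Draw $\theta$ uniformly from $\{1,\dots,n^2\}^d$. Two distinct rows of $X$ have the same inner product with $\theta$ with probability at most $1/n^2$. So we can fix $\theta$ for which the integers $z_i=\langle\theta,x_i\rangle\in[0,2^L)$ are distinct. This is the input layer. Order the examples so that $z_1<\dots<z_n$.

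For an integer $0\le z<2^{j+1}$, the top bit is $\mathrm{ReLU}(z-2^j+1)-\mathrm{ReLU}(z-2^j)$. Subtracting $2^j$ times this bit and repeating extracts all $L$ bits with $O(L)$ weights. Boolean gates need $O(1)$ weights each, since $a\wedge a'=\mathrm{ReLU}(a+a'-1)$ and negation is affine.

Read the bits as an element of $\mathbb F_{2^L}$. Evaluate a polynomial of degree less than $k$ at this element by Horner's rule, which takes $O(kL^2)$ gates. Output the first bit of the result as a sign. For a uniformly random polynomial, the $n$ outputs are uniform and $k$-wise independent.

For any $N\le n$, a comparison of $z$ with $z_N$ lets the network output $+1$ on all examples after the first $N$. We call this the *truncation at $N$*.

**Step 2: a small class on which no fixed vector makes progress.** Fix $N$, and restrict all vectors to the first $N$ coordinates. If $\Lambda_y(u)\ge4k$, then $u\ne0$ and
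$$\langle y,u\rangle\ge4k+\|u\|^2/2\ge\sqrt{8k}\,\|u\| .$$
For $k$-wise independent signs and even $k$, we have $\mathbb E\langle y,u\rangle^k\le k^{k/2}\|u\|^k$. So this event has probability at most $8^{-k/2}\le e^{-k}$.

Sample $M=\lceil e^{3k}\rceil$ polynomials independently, and let $\pi$ be the uniform law on the sample. By Hoeffding's inequality, $\pi(\Lambda_y(u)\ge4k)>2e^{-k}$ with probability at most $\exp(-2e^k)$. Take a union bound over $N\le n$ and all $u\in[-1,1]^N$ with entries in $\frac1n\mathbb Z$. There are at most $n(2n+1)^n$ such pairs, so some sample has no failure. Fix that sample.

Clipping an arbitrary $u$ to the cube does not decrease $\Lambda_y(u)$. Rounding it to the grid then changes $\Lambda_y(u)$ by at most $1$. Hence
$$\pi\big(\Lambda_y(u)\ge4k+1\big)\le2e^{-k}\qquad\text{for all }N\le n\text{ and }u\in\mathbb R^N. \tag{7}$$
Let $F$ consist of all truncations of the sampled networks. Then $|F|\le nM\le e^D$.

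**Step 3: the lower bound.** Let
$$N=\min\{n,\lfloor k/(100C_0\mu^2)\rfloor\}.$$
For $\mu\le c$ we have $N\ge20k$. Draw a network from $\pi$ and truncate it at $N$. By Remark B.2 we may work with the first $N$ labels only, so $B=\mu^2N$. Define $\mathbf P$ and $\mathbf R$ as in Appendix B.

Let $\tau$ be the first time that $\Lambda_y(m_u)=5k$, or $T$ if there is none. By continuity $\Lambda_y(m_\tau)\le5k$. Lemma B.1 bounds the divergence of the stopped laws by $0.05k+C_0\mu^2N\le0.06k$. Consider the event
$$E=\{\tau<T\}\cup\{\tau=T\text{ and }\Lambda_y(\hat y)\ge5k\},$$
which is determined by $y$ and the stopped experiment.

To bound $\mathbf R(E)$, we discretize the path of $m$. Let $u_0=0$, and let $u_{j+1}$ be the next point of the path at distance $1/(2\sqrt n)$ from $u_j$. Martingale increments are orthogonal, so by (5) the expected number of points is at most $1+24v^2nB=O(n^2)$.

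If $\tau<T$, then $\|y-m_\tau\|\le\sqrt n$. The latest point $u_j$ then satisfies $\Lambda_y(u_j)\ge5k-1\ge4k+1$. Under $\mathbf R$, the points $u_j$ and the output $\hat y$ are independent of $y$. So (7) gives
$$\mathbf R(E)\le O(n^2)\,e^{-k}\le e^{-k/2}.$$

By (4), $\mathbf P(E)\le(0.06k+\log2)/(k/2)\le1/4$. Outside $E$ we have $\|\hat y-y\|^2>N-10k\ge N/2$. The risk is therefore at least
$$\frac{3N}{8n}=\Omega\Big(\min\Big\{1,\frac D{\mu^2n}\Big\}\Big).$$
Lemma 3.2 turns this into the lower bound for calibrated methods.

**Step 4: the upper bounds.** Suppose we observe $y+\zeta$, where $y\in F$ and the $\zeta_i$ are independent, centered and $\sigma$-subgaussian. The least-squares fit $\hat f\in F$ satisfies $\|\hat f-y\|^2\le2\langle\zeta,\hat f-y\rangle$. Thus
$$\|\hat f-y\|^2\le\max_{f\in F}S_f,\qquad\text{where }S_f=4\langle\zeta,f-y\rangle-\|f-y\|^2 .$$
Since $\mathbb E\exp(S_f/(8\sigma^2))\le1$ for each $f$, the risk is at most $8\sigma^2D/n$. It is also at most $4$.

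Adding Gaussian noise to each label is a one-round noisy gradient method, with $q=1$ and $g_i(a)=ae_i$. It has budget $\mu$ for some $\sigma^2\le2/\mu^2$. It is calibrated to $(\epsilon,\delta)$ for some $\sigma^2=O(\log(1/\delta)/\epsilon^2)$. This gives the upper bounds in the first two rows of the table.

Debiased randomized response outputs $\pm(e^\epsilon+1)/(e^\epsilon-1)$, after unbiased rounding of any non-binary label. Its noise is $O(1/\epsilon)$-subgaussian, which gives the third row. The fourth row is the guarantee of the exponential mechanism stated in Section 3. ∎
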